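\documentclass[peerreview]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Preferred Classes in Large Two-Class Loss Systems and Threshold Policies in LTE-WiFi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Admission policies for voice and data users often rest on two premises. One type of user is \emph{preferred}, that is, never blocked while there is room, and the other is blocked beyond a threshold on its own number. We examine both premises under Poisson arrivals, exponential service times with unequal rates, and the average reward criterion.

For a single pool of $C$ channels with voice and data service rates $\mu_v<\mu_d$, we prove that voice is preferred if and only if its reward rate is at least the optimal average reward per channel. For two classes with arrival rates $\lambda_v,\lambda_d$ proportional to $C$, we determine which classes are preferred for large $C$, at every load and every reward ratio other than two critical values. There is an interval of reward ratios for which \emph{neither} class is preferred precisely when $C\mu_v<\lambda_v+\lambda_d<C\mu_d$. Thus the classical two-class loss system need not have a preferred class.

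For an LTE-WiFi network, we show that the optimal voice threshold, on states with at least two free places, can be an arbitrary function of the number of voice users if the rewards and up to $C+2$ controlled data classes are chosen suitably. With one data class that is admitted whenever possible, we show that WiFi contention can make threshold policies suboptimal under a voice blocking constraint.
\end{abstract}

\begin{IEEEkeywords}
Admission control, Loss system, Preferred class, LTE-WiFi offloading, Threshold policy.
\end{IEEEkeywords}

\section{Introduction}
Voice and data users in a Long Term Evolution (LTE) cell compete for the same resource blocks. A voice call typically lasts long and carries few bits, while a data session is short and carries many. Offloading to Wireless Fidelity (WiFi) enlarges the capacity, but the operator must still decide whom to turn away.

Roy, Chaporkar and Karandikar \cite{roy} model this decision as a Markov Decision Process (MDP), with throughput as the objective and a constraint on voice blocking. Their algorithms admit data users whenever there is room, which is built into their model. Voice users are blocked once their number reaches a threshold, on the basis of \cite[Lemmas 5 and 6]{roy}.

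The blocking constraint makes the first of these choices delicate. Its Lagrange multiplier acts as a reward for each admitted call. A voice user can then be worth more \emph{per admission}, while a data user is worth more \emph{per unit time}. It is no longer clear which type should always be admitted, or whether either should. We answer this question for a large common resource pool. We then examine how much threshold structure the LTE-WiFi network has.

\subsection{Related Work}
When all classes in a loss system have the same service rate, Miller \cite{miller} shows that the optimal policy uses thresholds on the total occupancy and always admits the most valuable class. With two different service rates, the value function is submodular \cite{ajk,obw}. Each class therefore has a threshold on the number of users of the \emph{other} class. Monotonicity of these thresholds is obtained in \cite{obw} only under restrictive conditions.

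\"Ormeci, Burnetas and van der Wal \cite{obw} call a class preferred if it is admitted whenever a server is free, and they give sufficient conditions for this. Related sufficient conditions are known for random rewards \cite{obe}, rental systems \cite{savin}, batch arrivals \cite{ob}, renewal arrivals \cite{ow} and systems with termination \cite{ugo}. An example in \cite{ow} rejects both classes, but its arrivals are Markov modulated. To the best of our knowledge, it has remained undecided whether the basic model with Poisson arrivals always has a preferred class.

\subsection{Our Contribution}
Our main results concern the resource pool without WiFi, which is the model of \cite{obw}, when voice has the longer mean service time.
\begin{itemize}
\item Theorem \ref{th:voice} gives a necessary and sufficient condition for voice to be preferred, at every capacity.
\item Theorem \ref{th:phase} identifies the preferred classes of a large two-class system at every load, apart from two critical reward ratios. On an open set of parameters, every stationary policy that always admits one of the classes is strictly suboptimal.
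\end{itemize}
Two further results include WiFi.
\begin{itemize}
\item Theorem \ref{th:shape} characterizes the possible optimal voice admission sets, on states with at least two free places, when the rewards and the controlled data classes are unrestricted. It assumes unequal service rates and a WiFi throughput that is concave beyond the offloading threshold.
\item Theorem \ref{th:wifi} shows that the voice threshold structure stated in \cite{roy} can fail in the model of that paper if the total WiFi throughput falls near capacity.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:form} give the model and the optimality equation. Section \ref{sec:structure} states the results, Section \ref{sec:num} gives examples, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{System Model}\label{sec:model}
Following \cite{roy}, LTE has $C\ge1$ places and WiFi has $W\ge0$ places. Put $N=C+W$. A voice user occupies one LTE place, and a data user occupies one place of either kind. Arrivals are independent Poisson processes. Service times are independent and exponential, with rate $\mu_v$ for voice and $\mu_d$ for data. Voice users arrive at rate $\lambda_v>0$. We allow finitely many data classes $l$, with arrival rates $\lambda_l>0$. When there is only one, we write $l=d$.

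\subsection{Rewards}
The bit rates in LTE are $R_{L,V}>0$ for voice and $R_{L,D}>0$ for data. The total throughput of $k$ WiFi users is $\Phi(k)\ge0$, with $\Phi(0)=0$. We retain the following assumption of \cite{roy}.
\begin{assumption}\label{as:1}
For some $k_{th}\le W$, the function $\gamma(k)=\Phi(k)-kR_{L,D}$ is increasing on $\{0,\dots,k_{th}\}$ and non-increasing on $\{k_{th},\dots,W\}$.
\end{assumption}
In addition to throughput, the controller earns $R_v\ge0$ for each admitted voice user and $R_l\ge0$ for each admitted user of class $l$. These rewards may be tariffs or multipliers of blocking constraints.

\subsection{States and Actions}
The controller admits or blocks each arrival, and may move one data user between LTE and WiFi at each event. Let $x=(i,n)$ count the voice and data users, and let $z=N-i-n$ be the number of free places. The state space is
\[
\mathcal S=\{(i,n)\in\mathbb Z_+^2:\ i\le C,\ i+n\le N\}.
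\]
Data can be admitted if $z\ge1$, and voice if in addition $i<C$. A state with $z=0$ is \emph{full}.

The placement of data users affects neither these conditions nor the dynamics of $x$. By Assumption \ref{as:1}, throughput is maximized by placing
\begin{equation}\label{eq:k}
k^*(x)=\max\{\min(n,k_{th}),\ i+n-C\}
\end{equation}
users in WiFi. An admission raises $k^*$ by $0$ or $1$, and a departure lowers it by $0$ or $1$, so one move per event maintains this placement. We use it throughout. The throughput is then $f(x)=iR_{L,V}+nR_{L,D}+\gamma(k^*(x))$.

\subsection{The Single Pool}
We call the case $W=0$ the \emph{single pool}. Here throughput is linear and can be absorbed in the admission rewards, by adding $R_{L,V}/\mu_v$ and $R_{L,D}/\mu_d$ to them. In Theorems \ref{th:voice} and \ref{th:phase} we therefore take $f=0$ and positive admission rewards. The \emph{reward rates} are $r_v=\mu_vR_v$ and $r_d=\mu_dR_d$.

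\section{Problem Formulation and Solution Methodology}\label{sec:form}
The objective is the long-run average reward. Let $e_v=(1,0)$ and $e_d=(0,1)$. For a function $V$ on $\mathcal S$, define the opportunity costs
\[
a(x)=V(x)-V(x+e_v),\qquad b(x)=V(x)-V(x+e_d),
\]
and the departure operator
\[
\mathcal LV(x)=i\mu_v[V(x-e_v)-V(x)]+n\mu_d[V(x-e_d)-V(x)].
\]
Put $H_v(a)=\lambda_v(R_v-a)^+$ and $H_d(b)=\sum_l\lambda_l(R_l-b)^+$. The optimality equation is
\begin{equation}\label{eq:opt}
G=f(x)+H(x)+\mathcal LV(x),
\end{equation}
where $H(x)=\mathbf 1\{i<C\}H_v(a(x))+H_d(b(x))$ if $z\ge1$, and $H(x)=0$ if $z=0$.

The empty state is reachable from every state under every policy. Hence the following standard facts apply \cite{puterman}.
\begin{itemize}
\item[(F1)] Equation \eqref{eq:opt} has a solution, and $G$ is the optimal average reward. The function $V$ is unique up to a constant. Its differences are continuous in the rewards and are the limits of those produced by aperiodic value iteration.
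\item[(F2)] For every non-anticipating policy started at $x$ and every integrable stopping time $T$,
\[
V(x)\ge\mathbb E[\text{reward up to }T-GT+V(X(T))].
\]
Equality holds for the policy that admits a user exactly when the reward is at least the opportunity cost. We call this \emph{the optimal policy}.
\item[(F3)] A stationary policy attains $G$ if and only if, up to ties, it agrees with the optimal policy in all of its own recurrent states.
\end{itemize}
A class is \emph{preferred} if the optimal policy admits it in every state where admission is feasible.

\section{Structure of the Optimal Policy}\label{sec:structure}
\subsection{When Voice Users Are Preferred}
\begin{theorem}\label{th:voice}
In the single pool with $\mu_v\le\mu_d$ and any number of data classes,
\[
\max_x a(x)=a(C-1,0)=\frac{G}{C\mu_v}.
\]
Hence voice is preferred if and only if $r_v\ge G/C$.
\end{theorem}
\begin{proof}See Appendix \ref{app:voice}.\end{proof}
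The longer class is thus always admitted exactly when it pays the average earnings of the channel that it occupies.

\subsection{Preferred Classes in Large Systems}
Consider the single pool with one data class and $\mu_v<\mu_d$. Let $\lambda_v=C\alpha_v$ and $\lambda_d=C\alpha_d$, with $\alpha_v,\alpha_d$, the service rates and the rewards fixed. Write
\[
\alpha=\alpha_v+\alpha_d,\quad \rho_v=\frac{\alpha_v}{\mu_v},\quad
\rho_d=\frac{\alpha_d}{\mu_d},\quad \rho=\rho_v+\rho_d,\quad u=\frac{R_d}{R_v}.
\]
A full system with a fraction $\xi\in[0,1]$ of voice users has departure rate per channel
\[
D(\xi)=\xi\mu_v+(1-\xi)\mu_d .
\]
If it admitted everybody from then on, without a capacity limit, its mean occupancy per channel at time $t$ would be
\[
m_\xi(t)=\rho+(\xi-\rho_v)e^{-\mu_vt}+(1-\xi-\rho_d)e^{-\mu_dt}.
\]
We have $m_\xi(0)=1$ and $m_\xi'(0)=\alpha-D(\xi)$.

Suppose $D(\xi)>\alpha$. Then $m'_\xi$ starts negative and has at most one zero. If $\rho\le1$, it follows that $m_\xi(t)<1$ for all $t>0$, and we set $\tau(\xi)=\infty$. If $\rho>1$, then $m_\xi$ returns to $1$ at a unique time $\tau(\xi)>0$, with positive derivative. When $D(\xi)\le\alpha$, set $\tau(\xi)=0$. Define
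\begin{align*}
J(\xi)&=e^{-\mu_v\tau(\xi)}-\frac{\mu_v}{\mu_d}e^{-\mu_d\tau(\xi)},\\
K(\xi)&=\mu_v\,\frac{\min(\rho_v,1-\rho_d)-\xi J(\xi)}{D(\xi)-\alpha_d}
\qquad\text{for }D(\xi)>\alpha .
\end{align*}
Both functions are continuous on $\{\xi:D(\xi)>\alpha\}$. The two critical reward ratios are
\[
\kappa_v=\max\Big\{\frac{\mu_v}{\mu_d},\frac{\mu_v-\alpha_v}{\alpha_d}\Big\},\qquad
\kappa_d=\begin{cases}\sup\{K(\xi):D(\xi)>\alpha\},&\alpha<\mu_d,\\ \mu_v/\mu_d,&\alpha\ge\mu_d.\end{cases}
\]
For $\rho\le1$, we have $J=0$ wherever $D>\alpha$, so
\begin{equation}\label{eq:under}
\kappa_d=\frac{\alpha_v}{\max(\alpha,\mu_v)-\alpha_d}.
\end{equation}

\begin{theorem}\label{th:phase}
In this two-class single pool, let $u\notin\{\kappa_v,\kappa_d\}$. For all sufficiently large $C$:
\begin{itemize}
\item[(i)] Voice is preferred if and only if $u<\kappa_v$.
\item[(ii)] Data is preferred if and only if $u>\kappa_d$.
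\item[(iii)] If $\kappa_v<u<\kappa_d$, every stationary policy that admits one of the classes whenever there is room has average reward strictly below $G$.
\end{itemize}
Moreover, $\kappa_v<\kappa_d$ if and only if $\mu_v<\alpha<\mu_d$.
\end{theorem}
\begin{proof}See Appendices \ref{app:fluid} and \ref{app:phase}.\end{proof}

In the interval $(\kappa_v,\kappa_d)$, the two classes are blocked for different reasons. A pool filled with voice users releases channels more slowly than users arrive. Congestion then persists, the reward per unit time matters, and voice is blocked. A pool with enough data users releases channels faster than users arrive. The current congestion is then brief, the reward per admission matters, and the last channel may be kept for voice. Both kinds of state exist when $C\mu_v<\lambda_v+\lambda_d<C\mu_d$.

\subsection{Thresholds for Voice Users}
We now return to general $W$. Let $\mathcal S^\circ=\{x\in\mathcal S:i<C,\ z\ge2\}$.

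\begin{theorem}\label{th:shape}
Fix $C,W$ with $N\ge2$, rates $\lambda_v>0$ and $\mu_v\ne\mu_d$, and throughputs satisfying Assumption \ref{as:1} with $\Phi$ concave on $\{k_{th},\dots,W\}$. For $\mathcal A\subseteq\mathcal S^\circ$, the following are equivalent.
\begin{itemize}
\item[(a)] For some $R_v$ and some finite collection of data classes $(\lambda_l,R_l)$, the states of $\mathcal S^\circ$ in which the optimal policy admits voice are exactly those of $\mathcal A$.
\item[(b)] $\mathcal A=\{(i,n):i<C,\ n<t(i)\}$ for some integers $0\le t(i)\le N-1-i$.
\end{itemize}
Every set in (b) can be obtained with at most $C+2$ data classes and with no ties in any decision.
\end{theorem}
\begin{proof}See Appendix \ref{app:shape}.\end{proof}
The implication (a)$\Rightarrow$(b) adapts the submodularity argument of \cite{ajk,obw}. The converse shows that this known structure is all that holds in general on $\mathcal S^\circ$. For example, it can be optimal there to admit voice exactly when $i$ is even.

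The last result concerns the constrained problem of \cite{roy} itself. There is one data class, which is admitted whenever $z\ge1$, and voice must be admitted in the empty state. The average throughput is maximized subject to a voice blocking probability of at most $B_{\max}$.

Let $q(i,n)$ be the probability with which a stationary policy admits voice. Lemmas 5 and 6 of \cite{roy} assert that blocking carries over from $(i,n)$ to $(i+1,n)$ when LTE has a free place, and from $(i,n+1)$ to $(i+1,n)$ when it has none. For $C\ge2$ and the placement \eqref{eq:k}, any policy with this structure, and any statewise mixture of such policies, satisfies
\begin{equation}\label{eq:thr}
q(1,n)\le q(0,n)+q(0,n+1)\qquad\text{for }0\le n\le N-1.
\end{equation}

\begin{theorem}\label{th:wifi}
Let $C\ge2$, $W\ge3$, $R_{L,V}<R_{L,D}$ and $\Phi(W-1)<\Phi(W-2)$. There are arrival rates, service rates $\mu_v<\mu_d$ and a feasible bound $B_{\max}$ for which no stationary policy satisfying \eqref{eq:thr} is optimal in the constrained problem.
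\end{theorem}
\begin{proof}See Appendix \ref{app:wifi}.\end{proof}
A falling total throughput is the usual effect of WiFi contention \cite{bianchi}. Our example uses heavy traffic and a bound $B_{\max}$ close to one, so it does not bear on the simulated performance reported in \cite{roy}.

\section{Numerical Examples}\label{sec:num}
Take $\mu_d=6\mu_v$, the ratio used in \cite{roy}, with $\rho_v=1/4$ and $\rho_d=1/2$. Then $\kappa_v=1/4$ and $\kappa_d=1$. A large single pool at this load has no preferred class whenever $R_d<R_v<4R_d$.

For an overloaded example, take $\mu_v=1$, $\mu_d=2$, $\rho_v=0.9$ and $\rho_d=0.2$. Then $\kappa_v=1/2$. At $\xi=1/2$, we find $e^{-\tau}=1/3$, $J=5/18$ and $K=119/198>0.6$. Hence a large pool has no preferred class when $0.5<R_d/R_v\le0.6$.

\section{Conclusion}\label{sec:conc}
A two-class loss system with Poisson arrivals need not have a preferred class. We have given an exact criterion for the longer class, and located the critical reward ratios of both classes in large systems. We have also shown two ways in which a threshold on the number of voice users fails in an LTE-WiFi network.

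These results concern exact optimality. The states involved may be rarely visited, and we do not claim that simpler policies lose much reward. We have not settled whether the thresholds are always monotone in the single pool with just one data class.

\appendices
\section{Proof of Theorem \ref{th:voice}}\label{app:voice}
On the non-full states, put $\Delta(x)=a(x)-b(x)=V(x+e_d)-V(x+e_v)$. Let $a^*$ and $b^*$ be the maxima of $a$ and $b$. Bounds of the following kind also underlie the sufficient conditions of \cite{obw}.

\begin{lemma}\label{lem:max}
In the single pool with $\mu_v\le\mu_d$:
\begin{itemize}
\item[(i)] $0\le b\le a$ and $\Delta\le(1-\mu_v/\mu_d)a^*$.
\item[(ii)] Every maximizer of $a$ or of $b$ has $z=1$.
\item[(iii)] If there is one data class and it is not preferred, then some state $x$ with $z=1$ satisfies $R_d<b(x)\le a(x)<R_v$.
\end{itemize}
\end{lemma}
\begin{proof}
Taking differences of \eqref{eq:opt} at $x$, $x+e_v$ and $x+e_d$ gives
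\begin{align}
\mu_va(x)&=H(x)-H(x+e_v)+\mathcal La(x),\label{eq:a}\\
\mu_db(x)&=H(x)-H(x+e_d)+\mathcal Lb(x),\label{eq:b}\\
\mu_d\Delta(x)-(\mu_d-\mu_v)a(x)&=H(x+e_d)-H(x+e_v)+\mathcal L\Delta(x).\label{eq:d}
\end{align}
Write $a_v=a$ and $a_d=b$. For $z\ge2$ and $j,k\in\{v,d\}$,
\begin{align*}
a_k(x+e_j)-a_k(x)&=a_j(x+e_k)-a_j(x),\\
a_k(x+e_v)-a_k(x+e_d)&=\Delta(x+e_k)-\Delta(x).
\end{align*}
The functions $H_v,H_d$ are non-negative and non-increasing, and $H$ vanishes at full states. Hence the right sides of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:d} are non-negative at minimizers of $a$, $b$ and $\Delta$, respectively. This gives $a,b\ge0$ and then $\Delta\ge0$. At a maximizer of $\Delta$, the right side of \eqref{eq:d} is non-positive. This proves (i).

At a maximizer of $a$ with $z\ge2$, the right side of \eqref{eq:a} would be non-positive, and likewise for $b$. However, \eqref{eq:opt} at $(C,0)$ and $(0,C)$ gives
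\begin{equation}\label{eq:corner}
a(C-1,0)=\frac G{C\mu_v}>0,\qquad b(0,C-1)=\frac G{C\mu_d}>0 .
\end{equation}
This proves (ii).

If $b^*>R_d$, then \eqref{eq:b} at a maximizer $x$ gives $0<\mu_db^*\le H_v(a(x))$. Thus $a(x)<R_v$, which proves (iii).
\end{proof}

Let $x$ maximize $a$. By the lemma, $y=x+e_v=(i,n)$ is full. If $n\ge1$, then
\[
b(y-e_d)=a(y-e_v)-\Delta(y-e_v-e_d)\ge\frac{\mu_v}{\mu_d}a^* .
\]
Equation \eqref{eq:opt} at $y$ now gives $G=i\mu_va^*+n\mu_db(y-e_d)\ge C\mu_va^*$. Together with \eqref{eq:corner}, this proves the theorem.\hfill$\square$

\section{Asymptotics of the Opportunity Costs}\label{app:fluid}
We use the scaling of Theorem \ref{th:phase}, and write $r=(r_v,r_d)$. Let
\[
g=\max\{r\cdot y:\ 0\le y_v\le\rho_v,\ 0\le y_d\le\rho_d,\ y_v+y_d\le1\}.
\]
By Little's law, $G\le Cg$. Thinning the arrivals to the loads of a maximizer gives an Erlang system with offered load at most $C$, whose blocking probability tends to zero (see \cite{kelly}). Therefore $G/C\to g$. By Appendix \ref{app:voice},
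\begin{equation}\label{eq:lip}
0\le b\le a\le g/\mu_v\qquad\text{for every }C.
\end{equation}

In this appendix we consider $\xi\in[0,1]$ in one of two cases:
\begin{itemize}
\item[(U)] $\rho\le1$ and $D(\xi)>\alpha$;
\item[(O)] $\rho>1$ and $r_d>r_v$.
\end{itemize}
Define a path $y=y^\xi$ by $y(0)=(\xi,1-\xi)$ and $\dot y_k=\sigma_k-\mu_ky_k$. Before time $\tau(\xi)$, the admission rates are $\sigma_k=\alpha_k$. From then on, they are
\[
\sigma_d=\min(\alpha_d,D(y_v)),\qquad \sigma_v=D(y_v)-\sigma_d,
\]
so that $y_v+y_d=1$.

The second phase occurs only in case (O). During it, $\dot y_v=\max\{\mu_d(1-\rho_d-y_v),-\mu_vy_v\}$, so $y_v$ moves monotonically to $(1-\rho_d)^+$. We have $D\le\alpha$ at the start of this phase, and $D((1-\rho_d)^+)<\alpha$ because $\rho>1$. Consequently,
\begin{equation}\label{eq:sigma}
0\le\sigma_v(t)<\alpha_v\qquad\text{for }t>\tau(\xi).
\end{equation}
If $D(\xi)>\alpha$ in case (O), then $\xi<1-\rho_d$. Hence $y_d>\rho_d$ and $\sigma_d=\alpha_d$ at all times. In both cases, therefore, $D(\xi)>\alpha$ implies
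\begin{equation}\label{eq:ry}
r\cdot y^\xi(t)=r_v\min(m_\xi(t),1)+(r_d-r_v)\big(\rho_d+(1-\xi-\rho_d)e^{-\mu_dt}\big).
\end{equation}

Put $U(x)=V(x)+iR_v+nR_d$. The expected number of class-$k$ admissions in $[0,T]$ is $\mathbb E[X_k(T)-X_k(0)+\mu_k\int_0^TX_k\,dt]$. Thus (F2) becomes
\begin{equation}\label{eq:U}
U(x)\ge\mathbb E\Big[\int_0^Tr\cdot X(t)\,dt-GT+U(X(T))\Big],
\end{equation}
with equality for the optimal policy. By \eqref{eq:lip}, $U$ is Lipschitz with a constant independent of $C$.

\begin{lemma}\label{lem:fluid}
In cases (U) and (O), let the optimal policy start from states $x^C$ with $x^C/C\to(\xi,1-\xi)$. Then $\mathbb E|X(t)/C-y^\xi(t)|\to0$ for each $t$.
\end{lemma}
\begin{proof}
\emph{Upper bounds.} The bounds in this step hold for fixed $t$, up to terms tending to zero in probability. They use the law of large numbers for infinite-server queues.

In case (U), comparison with admitting everybody gives $X_k(t)/C\le y_k(t)$ for both classes. In case (O), the same comparison and the capacity limit give $(X_v+X_d)(t)/C\le(y_v+y_d)(t)$.

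In case (O) we also have $X_d(t)/C\le y_d(t)$. This is clear if $\sigma_d\equiv\alpha_d$. Otherwise $\tau(\xi)=0$, and $\sigma_d<\alpha_d$ exactly on an initial interval $[0,t_1)$, possibly infinite. On this interval $y_d(t)=1-\xi e^{-\mu_vt}$, so the surviving initial voice users give the bound. After $t_1$, it follows by comparison with admitting all data users from time $t_1$.

Let $e_C(t)=\mathbb E[r\cdot(y(t)-X(t)/C)]$. In each case, $r\cdot y$ is a combination with positive coefficients of the two independent linear forms just bounded. In case (O), the combination is $r_v(y_v+y_d)+(r_d-r_v)y_d$. Hence, for a constant $c_1$,
\begin{equation}\label{eq:e}
\mathbb E|X(t)/C-y(t)|\le c_1e_C(t)+o(1).
\end{equation}
The functions $e_C$ are uniformly bounded and uniformly Lipschitz. Let $e\ge0$ be a locally uniform limit along a subsequence. It suffices to prove $e\equiv0$.

\emph{A competing policy.} Fix $\eta\in(0,1)$. Admit class $k$ at time $t$ with probability $(1-\eta)\sigma_k(t)/\alpha_k$, if there is room. Without the capacity limit, the scaled state would converge uniformly on compact intervals to
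\[
(1-\eta)y(t)+\eta\big(\xi e^{-\mu_vt},(1-\xi)e^{-\mu_dt}\big).
\]
The coordinates of this path sum to less than one for $t>0$. So the capacity limit removes only $o(C)$ users in $[0,T]$, and the same limit holds with it.

Compare \eqref{eq:U} for this policy with the equality for the optimal policy. Let $C\to\infty$ and then $\eta\to0$. The Lipschitz property of $U$ and \eqref{eq:e} give
\[
\int_0^Te(t)\,dt\le c_2\,e(T)\qquad\text{for all }T,
\]
with $c_2$ independent of $T$. If the integral were ever positive, it would grow exponentially from then on. Since $e$ is bounded, $e\equiv0$.
\end{proof}

For $1\le i\le C-1$, put $\Delta_i=\Delta(i-1,C-1-i)=V(i-1,C-i)-V(i,C-1-i)$.

\begin{lemma}\label{lem:avg}
Suppose $\rho\le1$ or $r_d>r_v$. If $0<\xi'<\xi''<1$ and $D(\xi'')>\alpha$, then
\[
\frac1C\sum_{\xi'C<i\le\xi''C}\Delta_i\to R_v\int_{\xi'}^{\xi''}J(\xi)\,d\xi .
\]
\end{lemma}
\begin{proof}
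The sum telescopes to $V(x')-V(x'')$, where $x'/C\to(\xi',1-\xi')$ and $x''/C\to(\xi'',1-\xi'')$. The paths $y^{\xi'}$ and $y^{\xi''}$ converge exponentially to the same point. Use equality in \eqref{eq:U}, Lemma \ref{lem:fluid} and the Lipschitz property of $U$, and let $C\to\infty$ and then $T\to\infty$. This gives
\[
\frac{U(x'')-U(x')}C\to\int_0^\infty r\cdot\big(y^{\xi''}(t)-y^{\xi'}(t)\big)\,dt .
\]
By \eqref{eq:ry} and Fubini's theorem, the limit is the integral over $[\xi',\xi'']$ of
\[
r_v\int_0^{\tau(\xi)}(e^{-\mu_vt}-e^{-\mu_dt})\,dt-\frac{r_d-r_v}{\mu_d}=R_v-R_d-R_vJ(\xi).
\]
Substituting $V=U-iR_v-nR_d$ gives the claim.
\end{proof}

To prove that data is preferred, we need a bound at individual states.

\begin{lemma}\label{lem:point}
In case (O), if $x^C$ is not full and $x^C/C\to(\xi,1-\xi)$, then $\liminf\Delta(x^C)\ge R_vJ(\xi)$.
\end{lemma}
\begin{proof}
System 1 starts from $x^C+e_v$ and uses the optimal policy. System 2 starts from $x^C+e_d$. They share all arrivals and the service times of common users. The extra data user leaves at an exponential time $T$ of rate $\mu_d$. With probability $\mu_v/\mu_d$, the extra voice user leaves at the same time. Otherwise it stays for a further exponential time of rate $\mu_v$. Its departure time $T'$ is then exponential with rate $\mu_v$, as required.

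System 2 copies the decisions of system 1, with one exception: it admits the first voice user, if any, that system 1 blocks during $(T,T')$. This is feasible, since the occupancies are equal before $T$, and afterwards system 2 has one user fewer. The states coincide after this admission or at $T'$, whichever comes first. By (F2),
\[
\Delta(x^C)\ge R_v\,\mathbb P\{\text{system 1 blocks a voice user in }(T,T')\}.
\]

Write $\tau=\tau(\xi)$ and fix $\tau<s<s'$. If no voice user is blocked in $(s,s')$, then, up to a term vanishing in probability,
\[
X_v(s')/C=\rho_v+(y_v(s)-\rho_v)e^{-\mu_v(s'-s)}.
\]
By \eqref{eq:sigma}, this exceeds $y_v(s')$. Lemma \ref{lem:fluid} therefore shows that a voice user is blocked in $(s,s')$ with probability tending to one.

The same holds simultaneously for any finite family of such intervals, and the law of $(T,T')$ does not depend on $C$. Exhausting the intervals with rational endpoints, we obtain
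\[
\liminf\Delta(x^C)\ge R_v\,\mathbb P\{T'>\max(T,\tau)\}
=R_v\Big(e^{-\mu_v\tau}-\frac{\mu_v}{\mu_d}e^{-\mu_d\tau}\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:phase}}\label{app:phase}
\textit{Order of the critical ratios:} If $\rho\le1$, then $\alpha<\mu_d$ and $\kappa_v=(\mu_v-\alpha_v)/\alpha_d$. By \eqref{eq:under}, $\kappa_v<1=\kappa_d$ when $\alpha>\mu_v$, and $\kappa_d\le1\le\kappa_v$ otherwise.

If $\rho>1$, then $\alpha>\mu_v$ and $\kappa_v=\mu_v/\mu_d$. For $\alpha\ge\mu_d$, the two ratios are equal. For $\alpha<\mu_d$, replacing $J(\xi)$ by $1-\mu_v/\mu_d$ in $K(\xi)$ gives exactly $\mu_v/\mu_d$. Since $J(\xi)<1-\mu_v/\mu_d$ whenever $\tau(\xi)>0$, we get $\kappa_d>\kappa_v$. This proves the last assertion of the theorem.

\textit{Proof of (i):} If $\rho\le1$, then $g=\alpha_vR_v+\alpha_dR_d$, and $g-r_v$ has the sign of $u-\kappa_v$. If $\rho>1$, then $g\le r_v$ when $r_d<r_v$, and $g>r_v$ when $r_d>r_v$. Apply Theorem \ref{th:voice}, together with $G\le Cg$ and $G/C\to g$.

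\textit{Proof of (ii):} Put $b_i=b(i,C-1-i)$. Equation \eqref{eq:opt} at the full state $(i,C-i)$ reads
\begin{equation}\label{eq:full}
G/C=D(i/C)\,b_i+(i/C)\,\mu_v\Delta_i,\qquad0\le i\le C-1,
\end{equation}
where the last term is zero for $i=0$. Suppose that $D(\xi)>\alpha$, and that $\rho\le1$ or $r_d>r_v$. Then $\rho_d<1$ and $g=\alpha_dR_d+r_v\min(\rho_v,1-\rho_d)$, so
\begin{equation}\label{eq:K}
g-D(\xi)R_d-\xi r_vJ(\xi)=R_v\big(D(\xi)-\alpha_d\big)\big(K(\xi)-u\big).
\end{equation}

\emph{Case $u<\kappa_d$.} If $\rho>1$ and $r_d<r_v$, then $g>r_d$. By \eqref{eq:corner}, data is blocked at $(0,C-1)$ for large $C$. The case $\rho>1$, $r_d=r_v$ is excluded by $u\ne\kappa_v$.

In the remaining cases, $\alpha<\mu_d$ and \eqref{eq:K} applies. Choose an interval $[\xi',\xi'']\subset(0,1)$ on which $D>\alpha$ and $K>u$. Suppose that, for infinitely many $C$, we had $b_i\le R_d$ whenever $\xi'C<i\le\xi''C$. Then \eqref{eq:full} and Lemma \ref{lem:avg} would give
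\[
R_v\int_{\xi'}^{\xi''}J(\xi)\,d\xi\ge\int_{\xi'}^{\xi''}\frac{g-D(\xi)R_d}{\xi\mu_v}\,d\xi,
\]
which contradicts \eqref{eq:K}. Hence, for every large $C$,
\begin{equation}\label{eq:witness}
b_{i_C}>R_d\qquad\text{for some }i_C\le\xi''C .
\end{equation}

\emph{Case $u>\kappa_d$ and $\rho\le1$.} If $\alpha\ge\mu_v$, then $R_d>R_v$, and data is preferred by Lemma \ref{lem:max}(iii). If $\alpha<\mu_v$, then \eqref{eq:under} gives $g<\mu_vR_d$, and \eqref{eq:lip} gives $b<R_d$.

\emph{Case $u>\kappa_d$ and $\rho>1$.} Here $r_d>r_v$. Suppose data is not preferred for infinitely many $C$. Take the states $x^C=(i,C-1-i)$ of Lemma \ref{lem:max}(iii), and pass to a subsequence with $i/C\to\xi$. Since $\Delta(x^C)<R_v-R_d$, Lemma \ref{lem:point} gives
\[
J(\xi)\le1-u<1-\mu_v/\mu_d .
\]
Thus $\tau(\xi)>0$, which means $D(\xi)>\alpha$. In \eqref{eq:full}, use $b_i>R_d$ and apply Lemma \ref{lem:point} to $\Delta_i$. In the limit, $g\ge D(\xi)R_d+\xi r_vJ(\xi)$. By \eqref{eq:K}, $u\le K(\xi)\le\kappa_d$, a contradiction.

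\textit{Proof of (iii):} Under a policy that always admits voice, $(C-1,0)$ is recurrent. Admitting voice there is strictly suboptimal, so (F3) applies.

For data, note that $u>\kappa_v$ implies $r_d>r_v$, so \eqref{eq:witness} holds. We claim that $a(i,0)<R_v$ for all $i\le\xi''C$ when $C$ is large. Given the claim, (F3) and induction on $i$ show that $(i_C,0)$ is recurrent under any stationary policy attaining $G$. If that policy always admits data, then $(i_C,C-1-i_C)$ is also recurrent. This contradicts (F3) and \eqref{eq:witness}.

To prove the claim, run the optimal policy from $(i,0)$, and let a second system started from $(i+1,0)$ copy it. Stop at the first of the following events.
\begin{enumerate}
\item The extra voice user leaves. The states coincide, and nothing is lost.
\item The first system admits a voice user, which the second blocks. The states coincide, and $R_v$ is lost.
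\item The first system admits a data user for which the second has no room. By \eqref{eq:lip}, the loss including the difference in $V$ is at most $R_d+g/\mu_v$.
\end{enumerate}
The second event has probability at most $\lambda_v/(\lambda_v+\mu_v)$. Before stopping, the occupancy of the first system is dominated by a sum $Y_t$ of independent binomial and Poisson variables, with mean at most $C\psi(t)$, where
\[
\psi(t)=\xi''e^{-\mu_vt}+\rho_d(1-e^{-\mu_dt}).
\]
We have $\sup_t\psi(t)<1$. For $\rho>1$, this follows from $\xi''<1-\rho_d$. For $\rho\le1$, it follows from $\psi<m_{\xi''}\le1$ and $\psi(\infty)=\rho_d<1$.

By the Chernoff bound, the third event has probability at most $\lambda_d\int_0^\infty e^{-\mu_vt}\,\mathbb P\{Y_t\ge C-1\}\,dt=O(e^{-cC})$ for some $c>0$. By (F2), uniformly in $i\le\xi''C$,
\[
a(i,0)\le R_v-\frac{R_v\mu_v}{C\alpha_v+\mu_v}+O(e^{-cC}),
\]
which is below $R_v$ for large $C$.\hfill$\square$

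\section{Proof of Theorem \ref{th:shape}}\label{app:shape}
\textit{(a)$\Rightarrow$(b):} For $x\in\mathcal S^\circ$, let
\[
\mathcal DF(x)=F(x+e_v)+F(x+e_d)-F(x)-F(x+e_v+e_d).
\]
By \eqref{eq:k}, $\gamma(k^*)=\gamma(\min(n,k_{th}))+\gamma(\max(k_{th},i+n-C))-\gamma(k_{th})$. The second term is concave in $i+n$, so $\mathcal Df\ge0$.

Suppose a function $V$ has $M=\mathcal DV\ge0$. Note that $M(x)=a(x+e_d)-a(x)=b(x+e_v)-b(x)$. The voice part of $H$ is then no smaller at $x+e_v$ than at $x+e_v+e_d$, including when admission is infeasible. From $x$ to $x+e_d$, it falls by at most $\lambda_vM(x)$. The data part is treated symmetrically. Therefore
\[
\mathcal DH\ge-\Big(\lambda_v+\sum_l\lambda_l\Big)M,\qquad
\mathcal D\mathcal LV=\mathcal LM-(\mu_v+\mu_d)M .
\]
For large $\Lambda$, the value iteration step $V\mapsto V+(f+H+\mathcal LV)/\Lambda$ thus preserves $M\ge0$. Starting from $V=0$ and using (F1), we conclude that $a(i,n)$ is non-decreasing in $n$. This gives (b).

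\textit{(b)$\Rightarrow$(a):} We first take $f=0$. We construct $V$, and then find data classes for which it solves \eqref{eq:opt}.

\emph{Constants.} The numbers $D_i=i\mu_v+(N-i)\mu_d$, $0\le i\le C$, are distinct. Choose $\theta>0$ so small that $\theta(D_i+1)^2<1/2$ for all $i$ and $1+\theta(\mu_d-\mu_v)>0$. Set
\begin{gather*}
R=\frac1{\mu_d},\qquad R_v=\frac{1+\theta(\mu_d-\mu_v)}{\mu_v},\qquad G=N+\theta(N\mu_d+1),\\
s_i=\theta(D_i+1),\qquad \beta_i=s_i/D_i .
\end{gather*}
Then $0<s_i<1/2$, and
\begin{equation}\label{eq:lin}
G-i\mu_vR_v-n\mu_dR=z+s_i .
\end{equation}

\emph{The value function.} For $\eta\ge0$, put $V(i,n)=-iR_v-nR+\eta\varphi(i,n)$ at non-full states. The values $\varphi(i,0)$ will be chosen below, independently of $\eta$. Define the rest successively for $n=0,1,\dots$ as follows. At the full state of row $n$, if there is one, define $V$ by $G=\mathcal LV$. At each non-full state $x$ of the row, put
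\[
h(x)=G-\mathbf 1\{i<C\}H_v(a(x))-\mathcal LV(x).
\]
If $z\ge2$, put $\varphi(i,n+1)=\varphi(i,n)+h(x)-3/2$. Each step uses only values already defined, and all values are continuous in $\eta$. Equation \eqref{eq:opt} holds provided that $H_d(b(x))=h(x)$ at every non-full state.

At $\eta=0$, equation \eqref{eq:lin} shows that $V=-iR_v-nR-\beta_i$ at full states. Hence $a=R_v$ and $b=R$ for $z\ge2$, while $a=R_v+\beta_{i+1}$ and $b=R+\beta_i$ for $z=1$. The voice term vanishes, and $h(x)=z+s_i$.

\emph{The voice decisions.} On $\mathcal S^\circ$,
\[
R_v-a(i,n)=\eta\,p_i(n),\qquad p_i(n)=\varphi(i+1,n)-\varphi(i,n).
\]
At $\eta=0$, we have $p_i(n+1)-p_i(n)=s_{i+1}-s_i-1<0$. We can therefore choose the differences $\varphi(i+1,0)-\varphi(i,0)$ so that $p_i(n)>0$ for $n<t(i)$, and $p_i(n)<0$ for $t(i)\le n\le N-2-i$. These signs persist for small $\eta>0$, and so does $a>R_v$ at $z=1$.

\emph{The data classes.} For $\eta>0$, the points $(b(x),h(x))$ with $z\ge2$ all lie on the line
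\[
\ell_*(b)=3/2+(R-b)/\eta .
\]
For each state $x_i=(i,N-1-i)$, let $\ell_i$ be the line through $(b(x_i),h(x_i))$ with slope $-D_i^2$. Define
\[
H_d=\max\{0,\ \ell_*,\ \max_i\ell_i\}.
\]
At $\eta=0$, the points $(R+\beta_i,1+s_i)$ are distinct points of the strictly convex curve
\[
b\mapsto1+\theta+\frac{\theta^2}{b-R-\theta},\qquad b>R+\theta,
\]
and the lines $\ell_i$ are its tangents there. Also $\ell_i(R)=1+\theta(D_i+1)^2<3/2$, whereas $h(x)>2$ for $z\ge2$. Finally, $\ell_*(b(x_i))\to-\infty$ as $\eta\to0$.

Thus, for small $\eta>0$ and every non-full $x$, the maximum defining $H_d(b(x))$ is attained only by the line associated with $x$. In particular, $H_d(b(x))=h(x)$.

The function $H_d$ is convex, piecewise linear and eventually zero, with at most $C+2$ breakpoints. It therefore equals $\sum_l\lambda_l(R_l-b)^+$, where the $R_l$ are the breakpoints and the $\lambda_l>0$ are the jumps in slope. The steepest line $\ell_*$ is the only active line at $b(0,0)>0$, so all $R_l$ are positive. No $R_l$ equals any $b(x)$. This proves the claim for $f=0$, with no ties.

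For the given $f$, continuity in (F1) shows that the same strict decisions are optimal with throughput $f/Q$, when $Q$ is large. Multiplying all rewards by $Q$ completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{th:wifi}}\label{app:wifi}
Take $\lambda_d=\omega$, $\mu_d=1$, $\lambda_v=\omega\epsilon$ and $\mu_v=\epsilon$. We first choose $\omega$ large and then $\epsilon$ small. Constants in $O(\cdot)$ depend only on $C$, $W$ and the throughputs.

\emph{Fixed number of voice users.} If $i$ is frozen, the number of data users has the law $\pi_i(n)\propto\omega^n/n!$ on $0\le n\le s$, where $s=N-i$. Under this law,
\[
\mathbb P\{z\ge1\}=\frac s\omega-\frac s{\omega^2}+O(\omega^{-3}),\qquad
\mathbb P\{z\ge2\}=\frac{s(s-1)}{\omega^2}+O(\omega^{-3}),
\]
and $\mathbb P\{z\ge3\}=O(\omega^{-3})$. The hypothesis on $\Phi$ implies $k_{th}\le W-2$. Hence $f=iR_{L,V}+(C-i)R_{L,D}+\Phi(W-z)$ for $z\le2$.

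It follows that the mean throughput $F(i)$ has first differences $R_{L,V}-R_{L,D}+O(\omega^{-1})$ and second differences
\[
2\big(\Phi(W-2)-\Phi(W-1)\big)\omega^{-2}+O(\omega^{-3}).
\]
For large $\omega$, the loss $Q_i=F(0)-F(i)$ is therefore increasing and concave. Moreover, $Q_1$ is of order one, and $2Q_1-Q_2\ge c\,\omega^{-2}$ for some $c>0$.

\emph{The limit $\epsilon\to0$.} Consider stationary policies converging to $q$ as $\epsilon\to0$. Any limit of their stationary laws satisfies the balance equations of the data process, so it has the form $m_i\pi_i(n)$. Balance between voice counts $i$ and $i+1$ gives
\begin{equation}\label{eq:cut}
(i+1)m_{i+1}=w_im_i,\qquad w_i=\omega\sum_n\pi_i(n)q(i,n),
\end{equation}
which determines $m$. Admission needs $z\ge1$, so $w_i=O(1)$. The limiting throughput is $F(0)-\sum_iQ_im_i$.

Put $\delta=\omega^{-7/2}$ and $B_{\max}=1-\delta/\omega$. By Little's law, the constraint says that the mean number of voice users is at least $\delta$.

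\emph{A good policy.} For $i\ge1$, admit voice whenever feasible. Then $w_1,\dots,w_{C-1}$ are of order one. At $i=0$, we can obtain any $w_0$ between $\omega\pi_0(0)=O(\omega^{1-N})=O(\omega^{-4})$ and a value of order one. Choose $w_0$ so that $\sum_iim_i=\delta(1+\omega^{-3})$. This policy is feasible for small $\epsilon$, and $m_2$ is of order $\delta$. Hence, for some $c'>0$ and large $\omega$,
\begin{equation}\label{eq:good}
\sum_iQ_im_i\le Q_1\sum_iim_i-(2Q_1-Q_2)m_2\le\delta Q_1-c'\delta\omega^{-2}.
\end{equation}

\emph{Threshold policies.} Suppose that optimal policies satisfying \eqref{eq:thr} exist along a sequence $\epsilon\to0$, and take a convergent subsequence. The limit has $\sum_iim_i\ge\delta$, and its loss is at most the right side of \eqref{eq:good}. Since $Q_i\ge Q_1$ for $i\ge1$, we get $1-m_0\le\delta$, and so $w_0\le2\delta$.

Both $\pi_1(n)/\pi_0(n)$ and $\pi_1(n)/\pi_0(n+1)$ are $O(\omega)$. Thus \eqref{eq:thr} gives $w_1=O(\omega\delta)$, and \eqref{eq:cut} gives $m_i=O(\omega\delta^2)$ for all $i\ge2$. The constraint then forces $m_1\ge\delta-O(\omega\delta^2)$. Therefore
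\[
\sum_iQ_im_i\ge\delta Q_1-O(\delta\omega^{-5/2}).
\]
For large $\omega$, this exceeds the right side of \eqref{eq:good}, a contradiction.\hfill$\square$

\end{document}
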